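\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}

\title{A sharp training-length threshold for the test information processing capacity of linear reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information processing capacity (IPC) of a reservoir on test data is known to have an expansion in $1/T$, where $T$ is the training length.
The expansion does not say how large $T$ must be.
We determine the required length for linear reservoirs with an unregularized least-squares readout and a scalar i.i.d.\ subgaussian input with bounded density.
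It is the peak group delay $T_*$ of the all-pass filter whose poles are the eigenvalues of the reservoir, and it can be an arbitrarily large multiple of the number of nodes $d$.
For large $T\geq(1+\varepsilon)T_*$, the mean test IPC of a noisy readout target is within $O(T_*/T)$ of the true IPC.
For $d\leq T\leq(1-\varepsilon)T_*$, with the spectral radius bounded away from $1$, the test IPC of every target with a fixed amount of additive noise of bounded density is exponentially large in $d$ and negative, with high probability.
The same holds for the total test capacity of $2T$ noise-free memory tasks.
For large linear leaky networks with leak rate $\alpha$ and a rotation-invariant limiting spectrum, $T_*/d\to(2-\alpha)/\alpha$.
\end{abstract}

\section{Introduction}
Reservoir computing (RC) learns a map between time series by driving a fixed dynamical system with the input and fitting a linear readout to its state~\cite{jaeger2004}.
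Its performance on a target is commonly measured by the information processing capacity (IPC), which is one minus the normalized squared error~\cite{dambre2012}.
Since the readout is obtained by least squares, the main cost of training is the length $T$ of the recorded data.

Saito~\cite{saito2025} expanded the means of the training and the test IPC in $1/T$ and used the expansions to extrapolate to infinite data.
Related corrections of order $1/T$ appear in Refs.~\cite{ramachandran2026,kotoku2026}.
In these expansions the reservoir is fixed while $T$ grows.
To use them, one has to know where the regime of large $T$ begins, and Ref.~\cite{saito2025} suggests from simulations that $T$ should exceed ten times the number of nodes $d$.
Couillet et al.~\cite{couillet2016} computed the errors of linear reservoirs with internal noise when $T$ is proportional to $d$.
There, as in regression with independent data, the dividing line is $T=d$.

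In this paper, we ask which property of a reservoir determines the training length that it needs.
For linear reservoirs without internal noise, the answer is the number
\begin{align}
 T_*=\max_\theta\tau(\theta),\qquad
 \tau(\theta)=\sum_{i=1}^d\frac{1-|a_i|^2}{|1-a_ie^{i\theta}|^2},
 \label{eq:delay}
\end{align}
where $a_1,\ldots,a_d$ are the eigenvalues of the recurrent matrix.
The function $\tau$ is the group delay of an all-pass filter, and its mean over $\theta$ is $d$.
A narrow frequency band of width $\ell$ holds about $\ell\tau(\theta)/2\pi$ degrees of freedom of the readout, while $T$ time steps supply about $\ell T/2\pi$ observations in that band.
The condition $T>d$ compares these numbers only on average.
We prove, under the assumptions of Theorem~\ref{thm:main}, that they must be compared at every frequency, and that this suffices.
The threshold is $T_*$ itself, with no additional constant or logarithmic factor.

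Counting dimensions in frequency bands goes back to Landau~\cite{landau1967}.
The function $\tau$ is known in system identification, where it gives the variance of an estimated frequency response for long data~\cite{ninness1999}.
For least squares with independent sample points, the analogue of $T_*$ times a logarithm is a sufficient sample size~\cite{cohen2013}.
The closest work on our random matrices is that of Onatski and Kargin~\cite{onatski2024}, which covers the delay line, where $T_*=d$.
They showed for Gaussian input that the smallest eigenvalue of the sample covariance tends to zero however large the fixed ratio $T/d$ is.
Hence we cannot bound that eigenvalue below by a constant, and we count the small eigenvalues at every scale instead.

Section 2 fixes the model and the IPC.
Section 3 states and proves the threshold, apart from one estimate that is proved in the Appendix.
Section 4 evaluates $T_*$ for some standard reservoirs, and Section 5 gives a summary.

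\section{Review of linear RC and the IPC}
We consider the stationary solution of
\begin{align}
 x_t=Ax_{t-1}+bu_t,\qquad y_t=w^\top x_t,
\end{align}
where $A\in\R^{d\times d}$ has spectral radius less than $1$ and $b\in\R^d$.
The readout has no constant term.
We assume that $b,Ab,\ldots,A^{d-1}b$ are linearly independent, which is equivalent to the invertibility of $J=\E[x_tx_t^\top]$.
The inputs $u_t$ are i.i.d.\ with mean $0$ and variance $1$.
For some $R\geq1$, their density is at most $R$ and $\E e^{su_t}\leq e^{R^2s^2/2}$ for all real $s$.
Gaussian and uniform inputs satisfy these conditions.

The target output is
\begin{align}
 \hat y_t=F(u_t,u_{t-1},\ldots)+\sigma\xi_t,\qquad \E\hat y_t^2=1,
 \label{eq:target}
\end{align}
where $F$ is measurable and $\sigma\geq0$.
The noise $\xi_t$ is i.i.d., independent of the input, with mean $0$, variance $1$ and density at most $R$.
Let $w_0$ minimize $\E(\hat y_t-w^\top x_t)^2$ and put $e_t=\hat y_t-w_0^\top x_t$.
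The true IPC is $C_0=1-\E e_t^2=\|J^{1/2}w_0\|^2$.

Let $w_T$ be the least-squares readout for $t=1,\ldots,T$.
It is almost surely unique when $T\geq d$.
Indeed, given $x_0$, the determinant of $(x_1,\ldots,x_d)$ is a polynomial in $u_1,\ldots,u_d$, and its coefficient of $u_1^d$ is $\det(b,\ldots,A^{d-1}b)\neq0$.
The test IPC of Ref.~\cite{saito2025} and its limit for long test data are
\begin{align}
 C'_{T,T'}=1-\frac{\sum_{t=T+1}^{T+T'}(\hat y_t-w_T^\top x_t)^2}{\sum_{t=T+1}^{T+T'}\hat y_t^2},\qquad
 C'_T=\lim_{T'\to\infty}C'_{T,T'}.
\end{align}
We work with $C'_T$, which isolates the effect of the training length.

Let $X$ be the $T\times d$ matrix with rows $(J^{-1/2}x_t)^\top$, let $X^+=(X^\top X)^{-1}X^\top$, and let $e=(e_1,\ldots,e_T)^\top$.
The ergodic theorem and the orthogonality of $e_t$ to $x_t$ give
\begin{align}
 C_0-C'_T=\|J^{1/2}(w_T-w_0)\|^2=\|X^+e\|^2.
 \label{eq:gap}
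\end{align}
We write $S=X^\top X/T$, so that $\E S=I_d$, and denote its eigenvalues by $\lambda_1\leq\cdots\leq\lambda_d$.

We call $\hat y_t$ a \emph{noisy readout target} if $F=w_0^\top x_t$.
For such a target $\sigma^2=1-C_0$, and the expansion of Ref.~\cite{saito2025}, with the terms in $1/T'$ dropped, reads
\begin{align}
 \E C'_T=C_0-(1-C_0)\frac dT+o\left(\frac1T\right).
 \label{eq:expansion}
\end{align}
The displayed terms do not depend on the eigenvalues of $A$.

\section{Evaluation of the test IPC by the group delay}
\subsection{The threshold}
\begin{theorem}\label{thm:main}
Let the reservoir, the input and the target be as in Section 2, and let $0<\varepsilon\leq1$.
There are $K$ and $T_0$, depending only on $\varepsilon$ and $R$, such that the following hold for $T\geq\max\{(1+\varepsilon)T_*,T_0\}$.
\begin{itemize}
\item[(a)] For a noisy readout target,
\[
 (1-C_0)\frac dT\leq C_0-\E C'_T\leq K(1-C_0)\frac{T_*}T .
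\]
\item[(b)] For any target, $C_0-C'_T\leq(1-C_0)e^{K\sqrt{\log T}}$ with probability at least $1-2e^{-\sqrt{\log T}}$.
\end{itemize}
Suppose instead that $d\leq T\leq(1-\varepsilon)T_*$ and that the spectral radius of $A$ is at most $\rho<1$.
There are $c,K>0$, depending only on $\varepsilon,R$ and $\rho$, such that each of the following holds with probability at least $1-Ke^{-cd}$.
\begin{itemize}
\item[(c)] For any given target, $C_0-C'_T\geq\sigma^2e^{cd}$.
\item[(d)] The test IPCs of the noise-free targets $\hat y_t=u_{t-k}$, $0\leq k<2T$, have sum at most $-e^{cd}$.
\end{itemize}
\end{theorem}

The sum in (d) is the test version of the memory capacity~\cite{jaeger2002}, truncated at $2T$ delays.
For fixed $\rho$ we have
\begin{align}
 d\leq T_*\leq\frac{1+\rho}{1-\rho}\,d .
 \label{eq:range}
\end{align}
Thus Eq.~(\ref{eq:expansion}) gives the correct order of the error as soon as $T$ exceeds $T_*$ by a fixed percentage.
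A fixed percentage below $T_*$, the error is larger by an exponential factor.

\subsection{Readouts as rational functions}
We identify $\theta$ with $e^{i\theta}$.
The symbol $\int$ denotes integration against $d\theta/2\pi$, and $\|h\|^2=\int|h|^2$.
For $h(z)=\sum_{k\geq0}h_kz^k$, put $(h*u)_t=\sum_kh_ku_{t-k}$, so that $\E|(h*u)_t|^2=\|h\|^2$.
Define
\begin{align}
 q(z)=\prod_{i=1}^d(1-a_iz),\qquad B(z)=\prod_{i=1}^d\frac{z-\bar a_i}{1-a_iz},\qquad
 \cH_B=\{p/q:\ p\in\mathbb{C}[z],\ \deg p<d\}.
\end{align}
Let $\cH_B^\R$ be the subspace with real coefficients.
We have $w^\top x_t=(h*u)_t$ for $h(z)=w^\top(I_d-zA)^{-1}b$.
By Cramer's rule and our assumption on $b$, this is a bijection from $\R^d$ to $\cH_B^\R$.
Therefore the $\lambda_i$ are the eigenvalues, relative to $\|h\|^2$, of the form
\begin{align}
 Q_T(h)=\frac1T\sum_{t=1}^T|(h*u)_t|^2
\end{align}
on $\cH_B^\R$, or equivalently on $\cH_B$.

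The Blaschke product $B$ has modulus $1$ on the unit circle, and $\tau$ is the derivative of its phase.
For $|\gamma|=1$, the equation $B=\gamma$ has $d$ simple solutions, all on the circle.
We denote their set by $Z_\gamma$.
The following facts hold for every finite Blaschke product.
\begin{itemize}
\item[(F1)] The map $h\mapsto(h(\zeta)/\sqrt{\tau(\zeta)})_{\zeta\in Z_\gamma}$ is an isometry of $\cH_B$ onto $\mathbb{C}^d$ (Clark~\cite{clark1972}).
Consequently, on the circle, $|h|^2\leq\tau\|h\|^2$, and $\sum_i|f_i|^2=\tau$ for every orthonormal basis $(f_i)$.
\item[(F2)] An arc $I$ contains at most $1+\int_I\tau$ points of $Z_\gamma$.
By a change of variables, the mean of $\sum_{\zeta\in Z_\gamma}G(\zeta)$ over uniform $\gamma$ is $\int G\tau$.
\item[(F3)] By the maximum principle, $|h|\leq\|h\|_\infty$ inside the circle and $|h/B|\leq\|h\|_\infty$ outside it, where $\|h\|_\infty$ is the maximum on the circle.
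\item[(F4)] Multiplication by a polynomial of degree at most $m$ maps $\cH_B$ into $\cH_{z^mB}$, whose group delay is $\tau+m$.
\end{itemize}
We also use a theorem of Rudelson and Vershynin~\cite{rv2015}.
\begin{itemize}
\item[(F5)] If $u$ has independent coordinates with densities at most $R$, and $v_1,\ldots,v_k$ are real and orthonormal, then $(\langle v_i,u\rangle)_{i\leq k}$ has density at most $(K_1R)^k$, where $K_1$ is absolute.
\end{itemize}
It is stated there in finite dimension and extends to our input and $v_i\in\ell^2$ by truncation.

\subsection{Training data shorter than $T_*$}
We first construct functions that are exponentially small on an arc.
In this subsection, $c$ and $K$ are positive absolute constants.

\begin{lemma}\label{lem:small}
Let $B$ be a finite Blaschke product with group delay $\tau$, let $I$ be an arc, and let $I^r$ be its closed $r$-neighborhood.
Let $m$ be an integer with $mr\geq1$.
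There is a subspace of $\cH_B$, of codimension at most $2m+1+\int_{I^r}\tau$, on which
\[
 \sup_I|h|\leq K(\max\tau)^{1/2}e^{-mr/2}\|h\|.
\]
\end{lemma}
\begin{proof}
Take the functions $h$ that vanish at the solutions of $z^{2m}B=1$ in $I^r$.
The codimension is bounded by (F2).
The rational function $G=z^mh/(1-z^{2m}B)$ has poles only on the unit circle outside $I^r$.
Applying (F3) on each side of the circle gives
\[
 |G(e^{i\theta+y})|\leq\|h\|_\infty\frac{e^{-m|y|}}{1-e^{-2m|y|}}\qquad(y\neq0).
\]
For $\theta\in I$, the function $s\mapsto G(e^{is})$ is analytic on $|s-\theta|\leq r$.
The mean of $\log|G|$ over the boundary of this disc is at least its value at the center, so
\[
 \log|G(e^{i\theta})|\leq\log\|h\|_\infty-\frac{2mr}\pi-\frac1{2\pi}\int_0^{2\pi}\log(1-e^{-2|\sin\phi|})\,d\phi .
\]
The last integral is finite.
Now use $|h|\leq2|G|$ on the circle and (F1).
\end{proof}

\begin{proposition}\label{prop:below}
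If $d\leq T\leq(1-\varepsilon)T_*$ and the spectral radius is at most $\rho<1$, then
\[
 \E\lambda_1\leq KT_*^2\exp\left(-c\,\varepsilon^4(1-\rho)^2T_*\right).
\]
\end{proposition}
\begin{proof}
Let $I$ be the arc of length $\ell=\varepsilon(1-\rho)/2$ centered at a maximum of $\tau$.
Each term of Eq.~(\ref{eq:delay}) has logarithmic derivative at most $2/(1-\rho)$ in modulus, so $\tau\geq(1-\varepsilon/2)T_*$ on $I$.
Put $r=\varepsilon\ell/16$ and $m=\lfloor rT_*/8\rfloor$.
Since $\E\lambda_1\leq1$, we may assume $r^2T_*\geq16$.
Then $rT_*\geq512$ and $mr\geq r^2T_*/16\geq1$.

Apply Lemma~\ref{lem:small} to $\cH_B$ and the complement of $I$, obtaining a subspace $\mathcal E$.
Apply it also to the arc $I$ and the space $\cH_{z^T}$ of polynomials of degree less than $T$, obtaining a subspace $\mathcal P$.
Since $\int\tau=d$,
\begin{align*}
 \dim\mathcal E-\operatorname{codim}\mathcal P
 &\geq\frac{T_*}{2\pi}\left[\left(1-\frac\varepsilon2\right)(\ell-2r)-(1-\varepsilon)(\ell+2r)\right]-4m-2\\
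 &\geq\left(\frac2\pi-\frac12\right)rT_*-2>0 .
\end{align*}
For unit vectors $P\in\mathcal P$ and $h\in\mathcal E$, the first is small on $I$ and the second is small off $I$.
Hence $\|Ph\|^2\leq KT_*e^{-mr}$.

Consider the random bilinear form $\Lambda(P,h)=((Ph)*u)_T$.
Let $Y$ be its squared Hilbert--Schmidt norm on $\mathcal P\times\mathcal E$.
Since $\E|\Lambda(P,h)|^2=\|Ph\|^2$, we have $\E Y\leq KTd\,T_*e^{-mr}$.
By the dimension count, there is a random unit vector $h\in\mathcal E$ with $\Lambda(P,h)=0$ for all $P\in\mathcal P^\perp$.
For this $h$,
\[
 T\lambda_1\leq TQ_T(h)=\sum_{k=0}^{T-1}|\Lambda(z^k,h)|^2\leq Y .
\]
Taking expectations and using $d\leq T_*$ completes the proof.
\end{proof}

\subsection{Training data longer than $T_*$}\label{sec:above}
In this subsection and the Appendix, the positive constants $c,K,L_0,T_0$ depend only on $\varepsilon$ and $R$ and may change from line to line.

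\begin{proposition}\label{prop:above}
If $T\geq\max\{(1+\varepsilon)T_*,T_0\}$, then for every integer $L\geq L_0$,
\begin{align}
 \E\,\#\{i:\lambda_i<e^{-2L}/4\}\leq KTe^{-cL\min\{L,T\}}.
 \label{eq:count}
\end{align}
Moreover, $\E\Tr S^{-1}\leq KT_*$.
\end{proposition}

We split a readout into narrow frequency bands and treat each band separately.
Assume $T\geq16/\varepsilon$, and set
\begin{align}
 m=\lfloor\varepsilon T/8\rfloor,\qquad n=T-m,\qquad D=(1-3\varepsilon/8)T .
\end{align}
The space $\wt\cH=\cH_{z^mB}$ has group delay $\wt\tau=\tau+m$, and
\begin{align}
 \wt\tau\leq D,\qquad (1+\varepsilon/4)D\leq n\leq T\leq2D .
 \label{eq:margin}
\end{align}
On $\wt\cH$ we use the form $Q(g)=n^{-1}\sum_{t=m+1}^T|(g*u)_t|^2$.
For an integer $L$, put
\begin{align}
 \delta=e^{-L},\qquad M=\min\{L,T\},\qquad \beta=\kappa L/T,\qquad \kappa=16\pi e^4/\varepsilon .
\end{align}
Given a frequency $\theta_0$, let $\Delta(\theta)$ be the distance modulo $2\pi$ from $\theta$ to $\{\theta_0,-\theta_0\}$.
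The band at $\theta_0$ is $I=\{\Delta\leq\beta\}$.
Its weight function $V$ is $0$ on $I$ and $(\Delta/\beta)^2$ off $I$.

\begin{lemma}\label{lem:band}
For $L\geq L_0$ and every $\theta_0$, consider the inequality
\begin{align}
 \|g\|^2\leq\delta^{-2}Q(g)+\delta^{-4}\int|g|^2V .
 \label{eq:band}
\end{align}
It always holds on a fixed subspace of $\wt\cH^\R$ of codimension at most $KM$.
With probability at least $1-e^{-cLM}$, it holds on all of $\wt\cH^\R$.
\end{lemma}

The proof is given in the Appendix.

\begin{proof}[Proof of Proposition~\ref{prop:above}]
Let $\ell=\lfloor m/L\rfloor+1$ and
\[
 \varphi(z)=c_0\left(\frac{1+z+\cdots+z^{\ell-1}}\ell\right)^L,
\]
with $c_0>0$ chosen so that $\|\varphi\|^2=1/T$.
The degree is at most $m$, and $c_0=\varphi(1)\leq\sqrt{m+1}\,\|\varphi\|\leq1$.
Since $\ell\geq\varepsilon T/(16L)$, we have $\ell\beta\geq\pi e^4$.
Therefore, for $0<|\theta|\leq\pi$,
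\begin{align}
 |\varphi(e^{i\theta})|\leq\left(\frac\pi{\ell|\theta|}\right)^L\leq\delta^4\left(\frac\beta{|\theta|}\right)^L.
 \label{eq:window}
\end{align}
For $\theta_j=2\pi j/T$, $0\leq j<T$, write $\varphi(e^{-i\theta_j}z)=\psi_{j1}(z)+i\psi_{j2}(z)$ with real polynomials $\psi_{j1},\psi_{j2}$.
Then
\[
 |\psi_{j1}(e^{i\theta})|^2+|\psi_{j2}(e^{i\theta})|^2=\tfrac12|\varphi(e^{i(\theta-\theta_j)})|^2+\tfrac12|\varphi(e^{i(\theta+\theta_j)})|^2 .
\]
Let $V_j$ be the weight function of the band at $\theta_j$.
On the circle we have
\begin{align}
 \sum_{j,k}|\psi_{jk}|^2=1,\qquad
 \sum_{j,k}|\psi_{jk}|^2V_j\leq\delta^8\sum_{j:|\theta-\theta_j|>\beta}\frac{\beta^2}{|\theta-\theta_j|^2}
 \leq\delta^8\left(2+\frac{\beta T}\pi\right)\leq\delta^6 ,
 \label{eq:frame}
\end{align}
where distances are taken modulo $2\pi$.
The identity holds because $|\varphi|^2$ is a trigonometric polynomial of degree less than $T$.
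The inequalities follow from Eq.~(\ref{eq:window}), the symmetry of the grid, and $L\geq L_0$.

For $h\in\cH_B^\R$, each $\psi_{jk}h$ lies in $\wt\cH^\R$ by (F4).
Its outputs at times $m+1,\ldots,T$ are obtained by filtering the outputs of $h$ at times $1,\ldots,T$.
Parseval's identity and Eq.~(\ref{eq:frame}) give
\[
 \sum_{j,k}Q(\psi_{jk}h)\leq\frac TnQ_T(h)\leq2Q_T(h).
\]
Call $j$ bad if Eq.~(\ref{eq:band}) at $\theta_j$ fails somewhere on $\wt\cH^\R$.
For each bad $j$, require $\psi_{j1}h$ and $\psi_{j2}h$ to lie in the fixed subspace of Lemma~\ref{lem:band}.
This imposes at most $KM$ linear conditions per bad index.
If $h$ satisfies them, we may sum Eq.~(\ref{eq:band}) over all $g=\psi_{jk}h$ and obtain
\[
 \|h\|^2\leq2\delta^{-2}Q_T(h)+\delta^2\|h\|^2 .
\]
Thus $Q_T(h)\geq\delta^2\|h\|^2/4$.
By the min-max principle, the number of eigenvalues below $\delta^2/4$ is at most $KM$ times the number of bad indices.
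Its mean is at most $KMTe^{-cLM}$, which proves Eq.~(\ref{eq:count}).

Choose $T_0$ so that $cT_0\geq3$ for the constant in Eq.~(\ref{eq:count}).
Then
\[
 \E\Tr S^{-1}\leq4e^{2L_0}d+KT\sum_{L\geq L_0}e^{2L-cL\min\{L,T\}}\leq KT .
\]
Finally, put $T_1=\lceil\max\{(1+\varepsilon)T_*,T_0\}\rceil\leq KT_*$, and divide the training data into consecutive blocks with lengths in $[T_1,2T_1)$.
The matrix $S$ is a convex combination of the matrices of the blocks, and $S\mapsto\Tr S^{-1}$ is convex.
Applying the last bound to each block gives $\E\Tr S^{-1}\leq KT_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For (a), we have $e_t=\sigma\xi_t$, so Eq.~(\ref{eq:gap}) gives
\[
 C_0-\E C'_T=\frac{\sigma^2}T\,\E\Tr S^{-1}.
\]
The upper bound is Proposition~\ref{prop:above}.
The lower bound follows from Jensen's inequality and $\E S=I_d$.

For (b), take $L=\lceil K\sqrt{\log T}\rceil$ in Eq.~(\ref{eq:count}), with $K$ and $T_0$ large.
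Then $\lambda_1\geq e^{-2L}/4$ with probability at least $1-1/T$.
By Markov's inequality, $\|e\|^2/T\leq(1-C_0)e^{\sqrt{\log T}}$ with probability at least $1-e^{-\sqrt{\log T}}$.
The claim follows from $\|X^+e\|^2\leq\|e\|^2/(T\lambda_1)$.

For (c) and (d), we may assume that $d$ is large, by increasing $K$.
Eq.~(\ref{eq:range}) gives $T\leq Kd$.
Proposition~\ref{prop:below} gives $\E\lambda_1\leq Ke^{-5cd}$ for a suitable $c>0$, so $\lambda_1\leq e^{-4cd}$ outside an event of probability $Ke^{-cd}$.
Let $f\in\R^T$ be a unit left singular vector of $X$ for its smallest singular value, chosen as a measurable function of the input.
For every $v\in\R^T$,
\begin{align}
 \|X^+v\|^2\geq\frac{\langle f,v\rangle^2}{T\lambda_1}.
 \label{eq:weak}
\end{align}
Given the input, $\langle f,e\rangle$ is a constant plus $\sigma\langle f,\xi\rangle$.
By (F5), $|\langle f,e\rangle|\geq\sigma e^{-cd}$ outside an event of probability $Ke^{-cd}$.
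Hence $\|X^+e\|^2\geq\sigma^2e^{2cd}/T\geq\sigma^2e^{cd}$, which proves (c).

For (d), let $v^{(k)}=(u_{t-k})_{t=1}^T$.
For this target, $J^{1/2}w_T=X^+v^{(k)}$ and $\|J^{1/2}w_0\|^2=C_0\leq1$.
By Eq.~(\ref{eq:gap}), its test IPC is at most $2-\|X^+v^{(k)}\|^2/2$.
With $P(z)=\sum_tf_tz^{T-t}$, we have
\[
 \sum_{k=0}^{2T-1}\langle f,v^{(k)}\rangle^2=\sum_{s=1-T}^T(P*u)_s^2\geq2T\wt\lambda .
\]
Here $\wt\lambda$ is the smallest eigenvalue of the sample covariance of the delay line $(u_s,\ldots,u_{s-T+1})$ over these $2T$ times.
That reservoir has peak group delay $T$, so Proposition~\ref{prop:above} with $\varepsilon=1$ gives $\E\wt\lambda^{-1}\leq KT$.
Thus $\wt\lambda\geq e^{-2cd}$ outside an event of probability $Ke^{-cd}$.
By Eq.~(\ref{eq:weak}), the sum of the test IPCs is at most
\[
 4T-\wt\lambda/\lambda_1\leq4T-e^{2cd}\leq-e^{cd}.
\]
This completes the proof. \qed

\subsection{Remarks on the threshold}
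First, the mean training error does not reveal the threshold.
For a noisy readout target, the training residual is the projection of $\sigma\xi$ onto a subspace of dimension $T-d$ that is determined by the input.
The mean training error is therefore exactly $\sigma^2(1-d/T)$ for every $T\geq d$, on both sides of $T_*$.

Second, the divergence is distinct from the ill-conditioning of $J$ that affects numerical evaluations of the memory capacity~\cite{ballarin2024}.
The IPC and $T_*$ are invariant under a change of basis of the state.
The theorem holds in exact arithmetic, and in particular in a basis with $J=I_d$.

Third, the divergence is visible with finite test data.
Fix $\sigma>0$ in (c) and let $T'\geq2T_*$.
The test residual is $e'-X'X^+e$, where $X'$ and $e'$ are the analogues of $X$ and $e$ on the test data.
By Proposition~\ref{prop:above} and Markov's inequality, the following hold with probability tending to $1$ as $d\to\infty$.
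The smallest eigenvalue of $X'^\top X'/T'$ is at least $e^{-cd/4}$, and the test averages of $e_t^2$ and $\hat y_t^2$ are at most $e^{cd/4}$.
Together with (c), these bounds give $C'_{T,T'}\leq2-\sigma^2e^{cd/2}/2$.

\section{Examples}
\subsection{Delay lines and cascades}
Expanding Eq.~(\ref{eq:delay}) in a Fourier series gives
\begin{align}
 \tau(\theta)=d+2\sum_{k\geq1}\Tr(A^k)\cos k\theta .
\end{align}
Hence $T_*=d$ if and only if all these traces vanish, that is, if and only if $A$ is nilpotent.
Up to a change of basis, the delay line is the only reservoir with this property.

If every eigenvalue lies in $[0,1)$, each term of Eq.~(\ref{eq:delay}) is maximal at $\theta=0$, and
\begin{align}
 T_*=\sum_{i=1}^d\frac{1+a_i}{1-a_i}.
\end{align}
The solvable model of Ref.~\cite{saito2025} is a single node with $a_1=1/2$.
A cascade of $d$ such nodes has $T_*=3d$.

\subsection{Leaky echo state networks}
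The linear version of the leaky network of Ref.~\cite{jaeger2007} has $A=(1-\alpha)I_d+\alpha W$, with a fixed leak rate $0<\alpha\leq1$.
Suppose that $W$ has spectral radius at most $\rho_W<1$, and that its empirical eigenvalue distribution converges to a rotation-invariant measure as $d\to\infty$.
This holds for a scaled cyclic permutation matrix.
By the circular law, it also holds in probability for a matrix of i.i.d.\ centered Gaussian entries rescaled to spectral radius $\rho_W$.

The summand of Eq.~(\ref{eq:delay}) equals $\operatorname{Re}[(1+ae^{i\theta})/(1-ae^{i\theta})]$ at $a=a_i$.
It is harmonic in $a$ and Lipschitz in $(a,\theta)$ for $|a|\leq1-\alpha+\alpha\rho_W$.
By the mean value property, $\tau(\theta)/d$ converges uniformly to its value at $a=1-\alpha$.
Therefore
\begin{align}
 \frac{T_*}d\to\frac{2-\alpha}\alpha ,
\end{align}
independently of $\rho_W$.
Without leakage ($\alpha=1$) the limit is $1$.
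For $\alpha<2/11$ it exceeds $10$, so the rule $T\geq10d$, which was suggested by simulations of non-leaky tanh networks, does not carry over.
For instance, take $\alpha=0.1$, so that $T_*/d\to19$, and a noisy readout target with fixed $\sigma>0$.
With $T=10d$ the test IPC tends to $-\infty$ exponentially fast in probability, while with $T=20d$ its mean stays bounded.

\section{Summary}
For linear reservoirs with i.i.d.\ subgaussian input of bounded density, we identified the peak group delay $T_*$ as the training length needed by an unregularized readout.
A fixed percentage above $T_*$, the mean error of the test IPC of a noisy readout target is $O(T_*/T)$ for large $T$.
A fixed percentage below it, with the spectral radius bounded away from $1$, the test IPC diverges exponentially in $d$ for noisy targets and for the sum of the memory tasks.
Since $T_*$ depends only on the eigenvalues, it can be computed before any data are collected, and it gives a lower limit for the lengths to be used in an extrapolation in $1/T$.

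Several questions remain open.
For an arbitrary target above the threshold, we proved only the subpolynomial bound (b).
Below the threshold, we did not prove divergence for a single prescribed noise-free target.
We also did not treat the window $T=(1+o(1))T_*$, regularized readouts, or nonlinear reservoirs.

\appendix
\section{Proof of the single-band estimate}
We prove Lemma~\ref{lem:band} in the notation of subsection~\ref{sec:above}, taking $L_0$ as large as needed.
We use a net divided into levels according to small-ball probability, as in Ref.~\cite{rv2009}.
Here one functional $\Phi$ controls both quantities in the union bound.
The size of a level is about $e^{D\Phi}$ and the small-ball probability is about $e^{-n\Phi}$, so the margin $n\geq(1+\varepsilon/4)D$ suffices.

\paragraph{Step 1: the effective dimension.}
The definition of $V$ gives
\begin{align}
 T\int_I1\leq T\int\frac1{1+V}\leq KM .
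 \label{eq:effective}
\end{align}
Choose an orthonormal basis $(f_i)$ of $\wt\cH^\R$ that diagonalizes the form $\int|g|^2(1+V)$, with eigenvalues $\omega_i\geq1$.
It is also an orthonormal basis of $\wt\cH$.
The Cauchy--Schwarz inequality gives $\omega_i^{-1}\leq\int|f_i|^2/(1+V)$.
By (F1) and Eq.~(\ref{eq:effective}), $\sum_i\omega_i^{-1}\leq KM$.
Thus at most $2KM$ of the $\omega_i$ are less than $2$.
On the span of the remaining $f_i$ we have $\|g\|^2\leq\int|g|^2V$, which proves the first assertion.

Put $Y=\sum_iQ(f_i)/\omega_i$.
By the Cauchy--Schwarz inequality again,
\begin{align}
 Q(g)\leq Y\int|g|^2(1+V)\qquad(g\in\wt\cH^\R).
 \label{eq:norm}
\end{align}
The variable $Y$ is a weighted sum of the squares $(f_i*u)_t^2$, with total weight at most $KM$.
The subgaussian assumption gives $\E\exp((f_i*u)_t^2/4R^2)\leq\sqrt2$.
Jensen's and Markov's inequalities now yield
\begin{align}
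 \mathbb P(Y>L^4)\leq\sqrt2\,e^{-cL^4/M}\leq\sqrt2\,e^{-cL^3}.
 \label{eq:Y}
\end{align}

\paragraph{Step 2: the functional $\Phi$.}
By homogeneity, it remains to prove that, with the stated probability, $Q(g)\geq\delta^2$ on
\[
 \mathcal G=\left\{g\in\wt\cH^\R:\ \|g\|=1,\ \int|g|^2V\leq\delta^4\right\}.
\]
Every $g\in\mathcal G$ satisfies $\int_{I^c}|g|^2\leq\delta^4$.
Define
\[
 \Phi(g)=\frac12\int\log\left(1+\frac{|g|^2}{D\delta^2}\right).
\]
We claim that
\begin{align}
 cLM\leq D\Phi(g)\leq KLM\qquad(g\in\mathcal G).
 \label{eq:Phi}
\end{align}
For the upper bound, use $|g|^2\leq D$ and Eq.~(\ref{eq:effective}) on $I$, and $\log(1+x)\leq x$ off $I$.

For the lower bound, $\int_I|g|^2\geq1/2$ implies $\|g\|_\infty^2\geq cD/M$.
Hence $\log(\|g\|_\infty/(\sqrt D\delta))\geq L/2$.
By the three-circles theorem, $\mu(s)=\log\max_{|z|=e^s}|g(z)|$ is convex on $(-\infty,s_0)$ for some $s_0>0$.
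By the Cauchy--Riemann equations, the outward derivative of $\log|z^mB|$ on the circle is $\wt\tau$.
Thus (F3) bounds the right derivative of $\mu$ at $0$ by $D$, and convexity gives $\mu(-y)\geq\mu(0)-Dy$ for $y>0$.
Taking $y=L/(4D)$, we find $z$ with $|z|=e^{-y}$ and $\log(|g(z)|/(\sqrt D\delta))\geq L/4$.
The function $\log|g|$ is subharmonic, and the Poisson kernel at $z$ is at most $\coth(y/2)$.
Therefore
\[
 \Phi(g)\geq\frac L4\tanh\frac L{8D}\geq\frac{cLM}D .
\]

\paragraph{Step 3: the size of the net.}
Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal G$.
For an integer $k$, let $\mathcal N_k$ consist of its points with $k-1<D\Phi(g)\leq k$.
By Eq.~(\ref{eq:Phi}), only $cLM\leq k\leq KLM$ occur.
We claim that
\begin{align}
 |\mathcal N_k|\leq\exp(k+KM\log L).
 \label{eq:net}
\end{align}
Let $Z_\gamma$ now be the solution set of $z^mB=\gamma$, and write $\hat g(\zeta)=g(\zeta)/\sqrt{\wt\tau(\zeta)}$.
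For $g\in\mathcal N_k$, consider
\[
 \Sigma_1=\frac12\sum_{\zeta\in Z_\gamma}\log\left(1+\frac{|\hat g(\zeta)|^2}{\delta^2}\right),\qquad
 \Sigma_2=\sum_{\zeta\in Z_\gamma\setminus I}|\hat g(\zeta)|^2 .
\]
The function $s\mapsto s\log(1+x/s)$ is nondecreasing for $x\geq0$.
By (F2), the means of $\Sigma_1$ and $\Sigma_2$ over $\gamma$ are therefore at most $D\Phi(g)\leq k$ and $\delta^4$, respectively.
Markov's inequality shows that
\begin{align}
 \Sigma_1\leq k+1,\qquad \Sigma_2\leq\delta^2/64
 \label{eq:good}
\end{align}
hold on a set of $\gamma$ of probability at least $1/(k+1)-64\delta^2\geq1/(2k+2)$.
By Fubini's theorem, a single $\gamma$ satisfies Eq.~(\ref{eq:good}) for at least $|\mathcal N_k|/(2k+2)$ points of $\mathcal N_k$.
Fix this $\gamma$ and keep only those points.

The number $\nu$ of points of $Z_\gamma\cap I$ is at most $KM$ by (F2), and it is positive because $\|g\|=1$.
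Assign to $g$ the integers
\[
 k_\zeta=\left\lceil\tfrac12\log(1+|\hat g(\zeta)|^2/\delta^2)\right\rceil\qquad(\zeta\in Z_\gamma\cap I).
\]
They satisfy $0\leq k_\zeta\leq L+1$, $\sum_\zeta k_\zeta\leq k+1+\nu$ and $|\hat g(\zeta)|\leq\delta e^{k_\zeta}$.
There are at most $(L+2)^\nu$ such lists.

Let $\mathcal F$ be the set of points with a given list.
Since its members have real coefficients, the $|\mathcal F|^2$ functions $g+ig'$ with $g,g'\in\mathcal F$ are $\delta$-separated.
By Eq.~(\ref{eq:good}), the coordinates outside $I$ of the difference of two of them have norm at most $\delta/2$.
By (F1), their coordinates in $I$ thus form a $\delta/2$-separated subset of the polydisc in $\mathbb C^\nu$ with radii $2\delta e^{k_\zeta}$.
The open polydiscs of radius $\delta/(4\sqrt\nu)$ around these points are disjoint.
Comparing volumes gives
\[
 |\mathcal F|^2\leq\prod_\zeta\left(9\sqrt\nu\,e^{k_\zeta}\right)^2 .
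\]
Consequently $|\mathcal N_k|\leq(2k+2)(L+2)^\nu(9\sqrt\nu)^\nu e^{k+1+\nu}$, which proves Eq.~(\ref{eq:net}).

\paragraph{Step 4: the small-ball probability.}
We claim that, for each fixed $g\in\mathcal G$,
\begin{align}
 \mathbb P\left(Q(g)\leq9L^4\delta^2\right)\leq\exp\left(-n\Phi(g)+KM\log L\right).
 \label{eq:ball}
\end{align}
The singular value decomposition of the map $u\mapsto((g*u)_t)_{t=m+1}^T$ gives
\[
 nQ(g)=\sum_{i=1}^ns_i^2\langle v_i,u\rangle^2,
\]
with orthonormal $v_i\in\ell^2$.
The numbers $s_1^2\geq\cdots\geq s_n^2$ are the eigenvalues of the Toeplitz matrix $\Gamma=\int|g|^2\chi_\theta\chi_\theta^*$, where $\chi_\theta=(e^{it\theta})_{t=0}^{n-1}$.
If $p_i$ are its orthonormal eigenvectors, then $\pi_i(\theta)=|\chi_\theta^*p_i|^2$ satisfies $\int\pi_i=1$, $\sum_i\pi_i=n$ and $s_i^2=\int|g|^2\pi_i$.
Concavity of the logarithm gives the classical Szeg\H{o}-type inequality
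\begin{align}
 \frac12\sum_{i=1}^n\log\left(1+\frac{s_i^2}{D\delta^2}\right)\geq n\Phi(g).
 \label{eq:szego}
\end{align}

Only $O(M)$ terms of this sum matter.
To see this, put $p=\lceil e^2\kappa L\rceil$, and let $\mathcal W$ be the span of the vectors $(t^je^{\pm it\theta_0})_{t=0}^{n-1}$ with $0\leq j<p$.
For $\theta\in I$, Taylor's formula bounds the distance from $\chi_\theta$ to $\mathcal W$ by
\[
 \sqrt n\,\frac{(\kappa L)^p}{p!}\leq\sqrt n\,e^{-p}\leq\sqrt n\,\delta .
\]
Hence the compression of $\Gamma$ to $\mathcal W^\perp$ has trace at most $n\delta^2+n\delta^4$.
With $r=\min\{2p,n\}\leq KM$, the min-max principle gives $\sum_{i>r}s_i^2\leq2n\delta^2$.
The terms with $i>r$ therefore contribute at most $n/D\leq2$ to Eq.~(\ref{eq:szego}).

Let $r'$ be the number of indices $i\leq r$ with $s_i\geq\sqrt D\delta$.
Since $\frac12\log(1+x^2)\leq\max\{\log x,0\}+1$, Eq.~(\ref{eq:szego}) implies
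\[
 \prod_{i\leq r'}\frac{s_i}{\sqrt D\delta}\geq e^{n\Phi(g)-r-2}.
\]
On the event in Eq.~(\ref{eq:ball}), $|\langle v_i,u\rangle|\leq3L^2\delta\sqrt n/s_i$ for every $i\leq r'$.
By (F5), its probability is at most $(KL^2)^re^{-n\Phi(g)+r+2}$.
This proves Eq.~(\ref{eq:ball}).

\paragraph{Step 5: the union bound.}
By Eqs.~(\ref{eq:margin}), (\ref{eq:net}) and (\ref{eq:ball}), the probability that $Q(g')\leq9L^4\delta^2$ for some $g'\in\mathcal N$ is at most
\[
 \sum_{k\geq cLM}\exp\left(k-\left(1+\frac\varepsilon4\right)(k-1)+KM\log L\right).
\]
For $L\geq L_0$, this sum and the bound in Eq.~(\ref{eq:Y}) add up to at most $e^{-cLM}$, after decreasing $c$.
Suppose that neither event occurs.
Given $g\in\mathcal G$, choose $g'\in\mathcal N$ with $\|g-g'\|\leq\delta$.
Then
\[
 \int|g-g'|^2(1+V)\leq\delta^2+4\delta^4\leq4\delta^2,
\]
so Eq.~(\ref{eq:norm}) gives $Q(g-g')^{1/2}\leq2L^2\delta$.
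It follows that $Q(g)^{1/2}\geq3L^2\delta-2L^2\delta\geq\delta$, as required. \qed

\end{document}
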